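# Monotonic Learning of Indexed Families: Every Success Probability up to 2/3 Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the power of monotonic learning of indexed families from text depends on the probability of success. For class comprising hypothesis spaces, Meyer showed that all probabilities above 2/3 are equivalent to deterministic learning. We prove that these are the only equivalences: for $0<p<q\le1$, the two learning classes coincide if and only if $p>2/3$. For each rational $p\in(0,2/3]$ we construct an indexed family whose optimal success probability is exactly $p$. This bound holds even for learners that output arbitrary r.e. indices, converge only semantically, and use an oracle that does not compute the halting problem.

We also decide the three conjectures on probabilistic hierarchies at the end of Meyer's thesis. The proper and class preserving hierarchies for conservative and monotonic learning are strict on all of $(0,1]$. Class preserving monotonic learning with probability 1 is stronger than its deterministic counterpart. The conjectured list of breakpoints for class preserving strong-monotonic learning is incomplete, since it omits 15/28.

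## 1 Introduction, Preliminaries and Results

### 1.1 Introduction

A learner in Gold's model [5] reads an enumeration of an unknown language and must converge to a correct description of it. If the learner may flip coins, each success probability $p$ defines a learning class. The basic problem of probabilistic inference is to say which of these classes differ.

The classical answers are given in steps. For function learning in the limit, Pitt [12] showed that every $p\in(1/(n+1),1/n]$ has the power of a team of $n$ deterministic learners. For finite learning, Freivalds [4] found the breakpoints $n/(2n-1)$ above 1/2. Ambainis [2] proved that the breakpoints of Popperian finite learning are well-ordered in decreasing order. Jain and Sharma [6] studied learning from text; see [1] for a survey.

Meyer [10, 11] looked for a model in which every gain in certainty has a price. She considered indexed families [3, 14] under three constraints: conservativeness [3], strong-monotonicity [8] and monotonicity [13]. She obtained dense hierarchies when every hypothesis has to describe a member of the target family.

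Without that restriction her results point the other way. Conservative learning then has exactly Pitt's steps, and monotonic learning with $p>2/3$ is deterministic. This suggests that density comes from restricting the hypotheses. However, the monotonic hierarchy below 2/3 remained undetermined, apart from the breakpoints $1/n$.

We show that below 2/3 monotonicity produces a strict hierarchy whatever hypotheses are allowed.

### 1.2 Preliminaries

Our notation follows [11]. Let $\varphi$ be an acceptable numbering with step counting functions $\Phi$, and let $K=\{e\mid\Phi_e(e)<\infty\}$. Finite objects are coded by strings, and objects of different kinds receive different codes. We call the code $\langle x\rangle$ the *tag* of $x$.

An *indexed family* $\mathcal L$ is a sequence of nonempty languages with uniformly decidable membership. We specify such families by effectively enumerating descriptions of their members. A *hypothesis space* for $\mathcal L$ is a uniformly decidable sequence of languages that includes all members of $\mathcal L$. An arbitrary such space is *class comprising*. It is *class preserving* if it includes no other language, and *proper* if it is $\mathcal L$ itself. A *text* for $L$ is an infinite sequence with range $L$.

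A *probabilistic inductive inference machine* (PIM) is a total computable learner. In each step it reads one string and flips a fair coin with finitely many sides. Fixing the coin flips gives a *run*. The *conjecture* of a run on a finite sequence $\sigma$ is the language named by its latest output, or $\emptyset$ if there is none. The run *drops* $y$ on $\sigma$ if, for some $\rho\sqsubseteq\rho'\sqsubseteq\sigma$, its conjecture on $\rho$ contains $y$ and its conjecture on $\rho'$ does not.

**Definition 1.2.1** ([10, 11]). On a text for $L$, a run is

(A) *monotonic* (MON) if it drops no element of $L$;

(B) *strong-monotonic* (SMON) if it drops no string at all;

(C) *conservative* (COV) if it changes its index only when its current conjecture omits a string it has read.

A run *succeeds* if it obeys the constraint $\mu$ under consideration and converges to an index for $L$. The class $C\mu_{prob}(p)$ consists of the indexed families $\mathcal L$ for which some PIM, using a class comprising space, succeeds with probability at least $p$ on every text for every member of $\mathcal L$. The classes $\mu_{prob}(p)$ and $E\mu_{prob}(p)$ require class preserving and proper spaces, respectively. Without the subscript, the learner is deterministic.

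We also use a more liberal criterion, the behaviourally correct version of monotonic learning of r.e. languages (cf. [7]). The machine outputs arbitrary r.e. indices. A run *succeeds semantically* if it is monotonic and almost all its conjectures equal $L$. Every monotonic learner in the sense of Definition 1.2.1 translates into such a machine.

In our descriptions of learners, an instruction that needs a computation or coin flip not yet available is postponed until it is. The lower bounds repeatedly use the following fact.

**Lemma 1.2.2.** Suppose that $Q$ succeeds, or succeeds semantically, with probability $>q$ on every text for $L$. Every finite sequence $\sigma$ over $L$ has an extension $\sigma'$ over $L$ such that the following event has probability $>q$: the run conjectures $L$ on $\sigma'$ and has obeyed the constraint for $L$ up to $\sigma'$.

PROOF. Extend $\sigma$ to a text for $L$. The events "the run succeeds and is correct from step $t$ on" increase with $t$, and their union has probability $>q$. ⋄

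We call the passage from $\sigma$ to $\sigma'$ *settling on $L$*. The resulting event depends on finitely many coin flips.

### 1.3 Results

Our main result determines the class comprising monotonic hierarchy.

**Main Theorem.** Let $0<p<q\le1$. Then
$$CMON_{prob}(p)=CMON_{prob}(q)\iff p>\tfrac23 .$$

The implication from right to left is due to Meyer. The converse follows from Theorem 2.3.1. It shows that there are continuum many classes, so Pitt's equivalence with teams has no analogue here. The same classification holds for semantic success on arbitrary classes of r.e. languages (Corollary 2.3.3).

The proof gives $n$ runs a schedule in which $m$ of them are correct at each step. These $m$ runs form an arc that rotates around $\mathbb Z_n$. Monotonicity forces any competing learner to use few different runs within a short time window, but many different runs in two windows a fixed distance apart. An averaging argument shows that no learner meets both demands better than the rotating arc does. The difficulty is to link distant windows. For this we use steps that are withdrawn when a computation halts.

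Section 2.2 decides the three conjectures on hierarchies in the concluding section of [11].

(a) The proper and class preserving hierarchies for conservative and monotonic learning are strict on $(0,1]$. Meyer proved this in the proper conservative case. In the other three cases her density and strict decrease results concern probabilities of at least 1/2.

(b) $MON_{prob}(1)\ne MON$. Meyer proved the corresponding statement for proper learning.

(c) The class preserving strong-monotonic hierarchy has a breakpoint at 15/28, which is not of the conjectured form $n/(2n-1)$.

Some ingredients have predecessors. Lemma 2.1.1 extends the mechanism behind Meyer's examples for probability 2/3. The diagonalization and the averaging over subsets in Theorem 2.2.1 are adapted from [11, Theorem 2.2.2]. The counting in Theorem 2.2.3 is in the style of Freivalds [4]. Using a halting computation to invalidate a commitment is a standard device; see [9, 14].

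## 2 Probabilistic Hierarchies

### 2.1 A Family on which Each Run Can Be Used Twice

A *chain* is a finite increasing sequence $\xi=(x_1<\dots<x_h)$ of natural numbers. Write $\xi|g$ for its prefix of length $g$. Using new strings $[g,x]$, define for $h\ge1$
$$T_\xi=\{\langle\xi|g\rangle\mid 1\le g\le h\}\cup\{[g,x]\mid g<h,\ x<x_h\}\cup\{[h,x]\mid x\in\mathbb N\}.$$
For the empty chain put $T_\varepsilon=\{[0,x]\mid x\in\mathbb N\}$. In this subsection $F$ is a finite set containing none of these strings.

**Lemma 2.1.1.** Suppose that $Q$ succeeds semantically with probability $>q$ on all texts for the languages $F\cup T_\xi$ with $1\le|\xi|\le N$. Let $\sigma$ be a finite sequence over $F$. Let $D$ be the event that the run drops an element of $F$ on $\sigma$. Let $H$ be the event that it conjectures a superset of $T_\varepsilon$ on some prefix of $\sigma$. Then
$$Nq<2-2\Pr(D)\qquad\text{and}\qquad Nq<2-\Pr(H).$$

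PROOF. Start with $\sigma_0=\sigma$. For $h=1,\dots,N$, choose $x_h$ larger than all earlier $x_g$ and all $x$ such that some $[g,x]$ occurs in $\sigma_{h-1}$. Then $\sigma_{h-1}$ is a sequence over $F\cup T_{(x_1,\dots,x_h)}$. Settle on this language to obtain $\sigma_h$ and an event $V_h$ of probability $>q$.

Put $\xi=(x_1,\dots,x_N)$ and $V_0=H$. For $0\le f<g<h\le N$, the string $[f,x_g]$ belongs to $T_{\xi|f}$ and $T_{\xi|h}$ but not to $T_{\xi|g}$. A run in $V_f\cap V_g$ has dropped it, and therefore lies outside $V_h$.

Thus each run lies in at most two of $V_1,\dots,V_N$. A run in $H$ lies in at most one, and a run in $D$ lies in none. Take expectations. ⋄

Conversely, a run can serve two chain lengths. Suppose it is *assigned* one or two lengths. It then conjectures $F\cup T_\eta$, where $\eta$ is the longest chain of an assigned length whose tag it has read. Until there is such a tag, it keeps its earlier conjecture.

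If the target is $F\cup T_\xi$ and $|\xi|$ is assigned, the run reaches the target after at most one other conjecture of this form. With only one assigned length, it goes to the target directly. These conjectures all contain $F$, and a change to the target drops no element of the target.

### 2.2 Proper and Class Preserving Probabilistic Learning

#### Conservative and monotonic learning with probability $p<1$

**Theorem 2.2.1.** Let $\mu\in\{COV,MON\}$, and let $p\in(0,1)$ be rational. Then
$$E\mu_{prob}(p)\setminus\bigcup_{q>p}\mu_{prob}(q)\ne\emptyset .$$

PROOF. Write $p=m/n$. Both cases use one construction, whose parameters are an indexed family $\mathcal G$, a recursive set $W$ and an integer $b$ with $0\le b<m$.

The family $\mathcal L$ consists of components $k\in\mathbb N$ over disjoint sets of strings. Component $k$ has strings $a_0,a_1,\dots$ and languages $B_r$ for $r\in\mathbb Z_m$. If $\varphi_k(k)$ diverges, all $B_r$ equal $\{a_x\mid x\in\mathbb N\}$, and there are no other languages.

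If $\varphi_k(k)=u$, introduce strings $\beta_r$ and disjoint copies, indexed by $z\in\mathbb Z_m$, of the strings used by $\mathcal G$ and $W$. All new strings carry $\Phi_k(k)$ in their codes. Put
$$B_r=\{a_x\mid x\in\mathbb N\}\cup\{\beta_r\}\cup W^{r+1}\cup\dots\cup W^{r+b},$$
where superscripts denote copies. With $F=\{a_0,\dots,a_u\}$, add the *small* languages $F\cup G^z$ for $G\in\mathcal G$ and $z\in\mathbb Z_m$. Membership is uniformly decidable.

Our learner has $n$ equally likely runs. Of these, $m$ begin by conjecturing the $m$ languages $B_r$, one each, and the others wait. On reading $\beta_r$, every run adopts $B_r$ permanently. This handles the targets $B_r$. On first reading a string from some copy $z$, the learner calls a run *loaded* if its initial conjecture contains $W^z$. Exactly $b$ runs are loaded.

For the lower bound, suppose that $Q$ succeeds with probability $>q$ using a class preserving space, where $q>p$ is rational.

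**Claim.** For some $k$ with $\varphi_k(k)=u$ and some $z$, the following event $V_0$ has probability at least $qb/m$: the conjecture of $Q$ on $\sigma=a_0\dots a_u$ is a language $B_r$ containing $W^z$.

*Proof of the claim.* Let $f(k)$ be the first $u$ such that, in component $k$, the conjecture on $a_0\dots a_u$ contains $a_{u+1}$ with probability $>q$. The function $f$ is partial recursive, and $f(k)$ is defined whenever $\varphi_k(k)$ diverges. Hence, for an index $k$ of $f$, the value $u=\varphi_k(k)=f(k)$ is defined. The only members of $\mathcal L$ containing $a_{u+1}$ are the $B_r$. Each contains $b$ of the $m$ sets $W^z$, so averaging over $z$ proves the claim.

*The monotonic case.* Let $N=\lfloor2n/m\rfloor$ and $b=2n-Nm$. Take $W=T_\varepsilon$ and $\mathcal G=\{T_\xi\mid1\le|\xi|\le N\}$.

List the unloaded runs, then the loaded runs, then the unloaded runs again in the same order. Cut this list of length $Nm$ into $N$ blocks of size $m$, and assign length $h$ to the runs in block $h$. Repeated occurrences are $n$ places apart, so each block has $m$ distinct runs.

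Consider a small target whose chain has length $h$. A loaded run in block $h$ goes directly from its initial conjecture to the target. The initial conjecture of an unloaded run meets the target only within $F$. So all runs in block $h$ succeed. For $Q$, Lemma 2.1.1 gives $Nq<2-qb/m$, that is, $q<m/n$.

*The conservative case.* Let $j=\lfloor n/m\rfloor$ and $b=n-jm$. Take $W=\mathbb N$ and $\mathcal G=\{\mathbb N\setminus E\mid |E|<j\}$.

Loaded runs keep their conjectures until some $\beta_r$ is read. Divide the unloaded runs into groups $0,\dots,j-1$ of size $m$. Group $h$ conjectures $F\cup(\mathbb N\setminus E)^z$, where $E$ consists of the $h$ least numbers whose $z$-copies have not been read. Every change is prompted by a string outside the current conjecture. Group $h$ succeeds on a small target that omits $h$ numbers.

For $Q$, start from $\sigma$ and settle successively on $F\cup G_1^z,\dots,F\cup G_j^z$. Here $G_1=\mathbb N$, and $G_{h+1}$ is $G_h$ minus one number whose copy has not yet been read. Let $V_1,\dots,V_j$ be the resulting events. A conservative run cannot leave a proper superset of the language being presented. Hence $V_0,\dots,V_j$ are disjoint, which gives $jq+qb/m\le1$, that is, $q\le m/n$.

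Both cases contradict $q>p$. ⋄

Since the rationals are dense, these four hierarchies are strict on $(0,1]$.

#### Monotonic learning with probability $p=1$

**Theorem 2.2.2.** $EMON_{prob}(1)\setminus MON\ne\emptyset$.

PROOF. Use components over disjoint sets of strings, one for each pair of programs. The pair is read as a deterministic learner $M$ and a hypothesis space, although either program may be partial. A component contains $L=\{a_x\mid x\in\mathbb N\}$ and is built in stages, which are grouped into rounds. Each new string carries the stage of its creation. A *private* string is put into only one language, its owner.

Round $i$ starts at stage $t_i$, where $t_0=0$, and introduces languages $B_i^0,B_i^1$. Each equals $L$ unless it is *cut* at some stage $s$. In that case it consists of $\{a_x\mid x<s\}$ and a new private string. The round proceeds as follows.

(1) Search for $u_i\ge t_i$ such that the conjecture of $M$ on $\sigma_i=a_0\dots a_{u_i}$ contains $a_{u_i+1}$. Then create a string $e_i$ and introduce languages $J_i^0,J_i^1$ and, if $i>0$, also $J_i^*$. Each initially consists of $a_0,\dots,a_{u_i},e_i$.

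(2) Search for $\rho_i=\sigma_ie_i\dots e_i$ on which the conjecture of $M$ contains $e_i$. Then give each language $J_i^v$ a new private string.

(3) Wait for a stage $s>u_i+1$ by which one of these private strings, say that of $J_i^v$, has been found in the conjecture on $\rho_i$. Put $t_{i+1}=s+1$ and distinguish two cases.

- (3a) If $v\in\{0,1\}$, put $v_i=v$ and cut $B_i^v$ at $s$. Add $a_s$ to the languages $J_i^{v'}$ with $v'\ne v$. Go to round $i+1$.
- (3b) If $v=*$, cut both $B_i^0$ and $B_i^1$ at $s$. Add a new string $z$ to $B_{i-1}^{v_{i-1}},B_i^0,B_i^1,J_i^0,J_i^1$. Start round $i+1$, but perform no further searches.

Once a language has been introduced, membership of $a_x$ is fixed by stage $x$. Membership of a new string is fixed at its creation. So the components form an indexed family $\mathcal L$.

**Claim 1.** $\mathcal L\notin MON$.

*Proof of the claim.* Suppose that $M$ succeeds with a class preserving space, and consider the corresponding component. Search (1) ends because $M$ learns $L$. Search (2) ends because otherwise $M$ fails on $\{a_0,\dots,a_{u_i},e_i\}$. The conjecture on $\rho_i$ is a member of $\mathcal L$ containing $e_i$, so it is some $J_i^v$, and (3) ends too.

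In case (3a), the conjecture on $\sigma_i$ omits $a_s$. Otherwise $M$ would drop $a_s$ on $\rho_i$, which begins a text for $J_i^{1-v}\ni a_s$. The only member of $\mathcal L$ containing $a_{u_i+1}$ but not $a_s$ is $B_i^{v_i}$, so this is the conjecture on $\sigma_i$.

Consequently (3b) cannot occur. In that case $M$ would conjecture $B_{i-1}^{v_{i-1}}$ on $\sigma_{i-1}$ and $J_i^*$ on $\rho_i$. It would thus drop $z$ on a text for $J_i^0\ni z$.

So there are infinitely many rounds, and $M$ conjectures a finite language on every $\sigma_i$. It therefore fails on $L$, a contradiction.

**Claim 2.** $\mathcal L\in EMON_{prob}(1)$.

*Proof of the claim.* Let $\omega_0,\omega_1,\dots\in\{0,1\}$ be the coin flips. A run *reaches* round $i$ if that round starts and $B_l^{\omega_l}$ is cut for every $l<i$. It follows the last applicable rule below.

(A) Let $x$ be the largest number such that $a_x$ has been read, or 0 if there is none. Conjecture $B_i^{\omega_i}$ for the last round $i$ with $t_i\le x$ that the run reaches.

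(B) If $e_i$ has been read, conjecture $J_i^{\omega_i}$ if the run reaches round $i$, and $J_i^*$ otherwise.

(C) If a private string has been read, conjecture its owner.

On a text for $L$, a run converges correctly if some $B_i^{\omega_i}$ is never cut. This is certain if there are finitely many rounds. Otherwise it happens when $\omega_i\ne v_i$ for some $i$, which has probability 1. On all other targets, every run converges correctly by (C), or by (B) if search (2) never ends.

It remains to check monotonicity. A change under (C) is a change to the target. A change within (A) can drop only the private string of some $B_l^v$, or $z$. A text for a cut language $B_l^v$ contains no $e_i$ and no $a_x$ with $x\ge t_{l+1}$. So on such a text no run leaves $B_l^v$.

Suppose the target contains $z$, created in round $i$. Rule (A) then never passes round $i$, and the only possible instance of (B) is for $e_i$. A run holding $z$ reaches round $i$. Its later conjectures under (A) and (B) are $B_i^{\omega_i}$ or $J_i^{\omega_i}$, both of which contain $z$.

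Finally, consider a change from (A) to (B). The target is some $J_i^v$, and the only remaining string that could be dropped from it is $a_s$ from case (3a). Rule (A) has not passed round $i$. If its last conjecture contains $a_s$, that conjecture is an uncut language of a round $l\le i$. The run then moves to $J_i^*$ or $J_i^{1-v_i}$, and both contain $a_s$. ⋄

#### Strong-monotonic learning

**Theorem 2.2.3.** $ESMON_{prob}(15/28)\setminus\bigcup_{q>15/28}SMON_{prob}(q)\ne\emptyset$.

PROOF. Use one component for each triple consisting of a program for a PIM $Q$, a program for a hypothesis space, and a rational $q$. Fix strings $t$ and $g_i$ for $i\in\mathbb Z_5$. Strings created later again carry their stage. Begin with five languages $B_i=\{t\}$.

(1) Search for $\sigma=t\dots t$ on which, with probability $>q$, the conjecture of $Q$ contains $t$ and no $g_i$. Then add a new string $u_i$ to each $B_i$. For each $i$, introduce three languages $J_{i,1},J_{i,2},J_{i,3}$, initially equal to $\{t,g_i\}\cup\{u_h\mid h\ne i\}$.

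(2) Search for $i$ such that the following event $E$ has probability $>q/5$: the conjecture on $\sigma$ contains $u_i$ and no $g_h$. Then search for an extension $\sigma'$ of $\sigma$ over $J_{i,1}$ such that the following event $V$ has probability $>q$: the run is outside $E$ and its conjecture on $\sigma'$ contains $g_i$. Finally, add a new private string $v_l$ to $J_{i,l}$ for $l=1,2,3$.

Our learner has 28 equally likely runs. Three begin with each $B_i$. The other 13 wait, and adopt $B_i$ for the first $u_i$ read, unless some $g_h$ has been read before. This gives at least 15 successes on every $B_i$.

When $g_i$ is read, all but the three initial runs of $B_i$ hold subsets of every $J_{i,l}$. Of these 25 runs, five adopt each $J_{i,l}$. The other ten adopt $J_{i,l}$ if and when $v_l$ is read. Again at least 15 runs succeed.

Suppose that $Q$ succeeds with probability $>q$ using a class preserving space, where $q>15/28$ is rational. In its component, search (1) ends, and the conjectures found there are languages $B_i$. So $i$ and $E$ exist. Runs in $E$ fail on $J_{i,1}$, so $\sigma'$ exists too.

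On $\sigma'$, each run in $V$ conjectures one of the three incomparable languages $J_{i,l}$. Extend $\sigma'$ to a text for the least likely one. The runs in $E$, and at least two thirds of the probability of $V$, fail on this text. Thus $q+q/5+2q/3<1$, which contradicts $q>15/28$. ⋄

Since $8/15<15/28<7/13$, the hierarchy is not constant on $(8/15,7/13]$, as the conjecture would require.

### 2.3 Class Comprising Probabilistic Learning

**Theorem 2.3.1.** For each rational $p\in(0,2/3]$ there is an indexed family $\mathcal L_p$ with the following properties.

(a) $\mathcal L_p\in CMON_{prob}(p)\cap ECOV$.

(b) Suppose that a PIM with oracle $A$ succeeds semantically on all texts for members of $\mathcal L_p$ with probability at least some fixed $q_0>p$. Then $K\le_TA$.

PROOF. Write $p=m/n$, and define integers by
$$j=\lfloor n/m\rfloor,\qquad b=n-jm,\qquad d=m-b,\qquad n-m=\ell d+w\quad(0\le w<d).$$
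Then $1\le d\le m$ and $d=(j+1)m-n$. Moreover $\ell\ge1$, since this is equivalent to $2n\ge(j+2)m$. For $j=1$ that inequality is our assumption $p\le2/3$, and for $j\ge2$ it follows from $n\ge jm$.

#### The family

Call $(e,x)\in\mathbb N^2$ a *point* in *column* $e$. A *script* is a finite sequence $\alpha$ of steps $(D_t,S_t,X_t)$, $1\le t\le k$, satisfying the following conditions, where $D_0=S_0=\emptyset$.

(S1) $X_t$ is an $m$-element subset of $\mathbb Z_n$.

(S2) $S_t$ is a finite set of columns, called *active* at step $t$. A column that ceases to be active never becomes active again.

(S3) $D_t$ is a finite set of points with $D_{t-1}\subseteq D_t\subseteq D_{t-1}\cup(S_{t-1}\times\mathbb N)$.

Put $c_t=\min\{\Phi_e(e)\mid e\in S_t\}$, with $\min\emptyset=\infty$. Step $t$ is *lasting* if $c_t=\infty$, and *transient* otherwise. For $\alpha$ of length $k\ge1$, define
$$I_\alpha=\{\langle\alpha|t\rangle\mid1\le t\le k\}\cup D_k\cup(S_k\times\mathbb N),$$
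$$J_\alpha=\{\langle\alpha|t\rangle\mid1\le t\le k\}\cup D_k\cup(S_k\times[0,c_k)).$$
For the empty script, let $I_\alpha=\emptyset$. If the last step is lasting, put $L_\alpha=J_\alpha=I_\alpha$. Otherwise put $L_\alpha=J_\alpha\cup\{\langle\mathrm{stop},\alpha,c_k\rangle\}$.

The intended conjectures of run $r\in\mathbb Z_n$ are $H_r(\alpha|0)=\emptyset$ and
$$H_r(\alpha|t)=\begin{cases}J_{\alpha|t}\cup\bigl(H_r(\alpha|t-1)\cap(S_t\times\mathbb N)\bigr),&r\in X_t,\\ H_r(\alpha|t-1),&r\notin X_t.\end{cases}$$
All these languages are uniformly decidable. If step $t$ is lasting and $r\in X_t$, then $H_r(\alpha|t)=L_{\alpha|t}$.

Say that $r$ *loses* $y$ at step $t$ if $y\in H_r(\alpha|t-1)\setminus H_r(\alpha|t)$. The definitions give:

(∗) If $r$ loses $y$ at step $t$, then $r\in X_t$, and $y$ is a point outside $D_t$ whose column has ceased to be active by step $t$. By (S2) and (S3), it follows that $y\notin I_\alpha$.

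An *exit* is a triple $\kappa=(\alpha,D,y)$, where $D\subseteq I_\alpha$ is finite and $y$ is a point lost along $\alpha$ by at most $b$ elements of $\mathbb Z_n$. The set of exits is decidable. Put $F_\kappa=D\cup\{y,\langle\kappa\rangle\}$.

The indexed family $\mathcal L_p$ consists of the languages $L_\alpha$ for nonempty scripts $\alpha$, and the languages $F_\kappa\cup T_\xi$ for exits $\kappa$ and chains with $1\le|\xi|\le2j$.

**Claim 1.** $\mathcal L_p\in CMON_{prob}(p)\cap ECOV$.

*Proof of the claim.* The first coin flip chooses $r\in\mathbb Z_n$. Run $r$ obeys these rules.

(A) Until a stop tag or an exit tag is read, conjecture $H_r(\alpha)$ for the longest script $\alpha$ whose tag has been read.

(B) After reading the stop tag of $\alpha$, conjecture $L_\alpha$.

(C) After reading the tag of $\kappa=(\alpha,D,y)$, take the first $jm$ runs that do not lose $y$ along $\alpha$. Divide them into $j$ groups of size $m$. Assign lengths $2h-1$ and $2h$ to group $h$, as in Section 2.1, with $F=F_\kappa$.

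On a text for $L_\alpha$, (∗) shows that rule (A) drops no element of the target. If the last step is lasting, the $m$ runs in $X_k$ converge correctly. Otherwise all runs do so by (B).

On a text for $F_\kappa\cup T_\xi$, the runs selected in (C) have dropped no element of $F_\kappa$. Their conjectures under (A) contain nothing from $T_\xi$. So the group assigned $|\xi|$ succeeds.

A proper conservative learner conjectures $L_\alpha$ for the longest script whose tag it has read. Once it has read both an exit tag $\langle\kappa\rangle$ and a chain tag, it conjectures $F_\kappa\cup T_\eta$ for the longest chain $\eta$ whose tag it has read. Each change is justified by a tag outside the current conjecture. This proves (a).

#### Playing against a learner

For (b), assume $K\not\le_TA$. Let $Q$ be an $A$-recursive PIM that succeeds semantically with probability $>q$ on all texts for members of $\mathcal L_p$, where $q>p$ is rational. From now on, probabilities refer to runs of $Q$. Put
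$$\delta=(j+1)q-1>d/n.$$

A *position* is a pair $(\alpha,\sigma)$ such that $\sigma$ is a finite sequence over $I_\alpha$. Let $k=|\alpha|$. A *move* $(S,X)$ is allowed if $X$ has $m$ elements, $S$ is a finite subset of $\overline K$, and appending $S$ respects (S2). The move appends the lasting step
$$\bigl(D_k\cup\{\text{points occurring in }\sigma\},\ S,\ X\bigr)$$
to $\alpha$, giving $\alpha'$. It then settles on $L_{\alpha'}=I_{\alpha'}$. The result is a position $(\alpha',\sigma')$ and an event $V$ of probability $>q$. Every run in $V$ conjectures $I_{\alpha'}$ on $\sigma'$.

A point $y=(e,x)$ is *open* at $(\alpha,\sigma)$ if $e\in S_k$ and $y\notin D_k\cup\mathrm{range}(\sigma)$. For such a point, put
$$\mathrm{Hold}(\alpha,y)=\bigcup\{X_t\mid e\in S_t,\ x<c_t\}.$$
This set contains every $r$ with $y\in H_r(\alpha)$. Let $E(\sigma,y)$ be the event that $Q$ conjectures a language containing $y$ on some prefix of $\sigma$.

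If $e\in S_k$ and $x$ is sufficiently large, then $(e,x)$ is open, and only lasting steps contribute to $\mathrm{Hold}(\alpha,(e,x))$. We call such a point *remote*.

**Claim 2.** Let $y$ be open at $(\alpha,\sigma)$. Make a move $(S,X)$ such that the column of $y$ is not in $S$ and $|X\cap\mathrm{Hold}(\alpha,y)|\le b$. Then its event $V$ satisfies $\Pr(V\setminus E(\sigma,y))>\delta$.

*Proof of the claim.* Let $(\alpha',\sigma')$ be the new position. By (∗), the point $y$ can be lost only at the new step, and only by members of $X\cap\mathrm{Hold}(\alpha,y)$. Hence $\kappa=(\alpha',\mathrm{range}(\sigma'),y)$ is an exit.

Since $y\notin I_{\alpha'}$, every run in $V\cap E(\sigma,y)$ drops $y\in F_\kappa$ on $\sigma'$. Lemma 2.1.1 with $N=2j$ gives $\Pr(V\cap E(\sigma,y))<1-jq$. Subtracting this from $\Pr(V)>q$ proves the claim.

Define the following arcs in $\mathbb Z_n$:
$$R_s=\{s+1,\dots,s+m\},\qquad Y_s=R_s\cup\dots\cup R_{s+w}=\{s+1,\dots,s+m+w\}.$$
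Recall that $m+w+\ell d=n$.

**Claim 3.** Let $(\alpha,\sigma)$ be a position, and let $C\subseteq\overline K$ consist of $\ell$ columns active at its last step. Suppose that $X_t\subseteq Y_s$ for every lasting step $t$ at which a column of $C$ is active. Suppose also that every run in an event $U$ conjectures a superset of $C\times\mathbb N$ on some prefix of $\sigma$. Then $\Pr(U)<1-\ell\delta$.

*Proof of the claim.* Write $C=\{e_1,\dots,e_\ell\}$. For $h=1,\dots,\ell$, make the move
$$\bigl(\{e_{h+1},\dots,e_\ell\},\ R_{s+w+hd}\bigr),$$
and call its event $W_h$. Just before this move, choose a remote point $y$ in column $e_h$. Its set $\mathrm{Hold}$ is contained in
$$\{s+1,\dots,s+m+w+(h-1)d\}.$$
Since $m+w+hd\le n$, this arc misses the last $d$ elements of $R_{s+w+hd}$. The intersection therefore has at most $m-d=b$ elements.

Every run in $U\cup W_1\cup\dots\cup W_{h-1}$ has already conjectured a language containing $y$. Claim 2 yields
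$$\Pr\bigl(W_h\setminus(U\cup W_1\cup\dots\cup W_{h-1})\bigr)>\delta.$$
These $\ell$ events are disjoint from each other and from $U$, which proves the claim.

#### The rotating arc

Starting from the empty position, make moves $(S_t,R_t)$ for $t=1,2,\dots$. Denote the resulting positions by $(\alpha_t,\sigma_t)$ and their events by $V_t$. In this play, no column ceases to be active.

At step $t$, add a set $C_t$ of $\ell$ previously unused columns from $\overline K$. At step $s+w+1$, for each $s\ge1$, also add a further unused column $g_s\in\overline K$, to be chosen by Claim 4. Put
$$U_s=V_s\cup\dots\cup V_{s+w}.$$
Claim 3, applied to $C_s$ at $(\alpha_{s+w},\sigma_{s+w})$, gives
$$\Pr(\overline{U_s})>\ell\delta.\tag{1}$$
The moves used in proving Claims 2–4 are hypothetical continuations. They are not part of this play.

Fix $s$, and suppose the play has reached step $s+w$. Call a column $g$ *dangerous* if there are a position $(\alpha,\sigma)$ and a point $y$ with the following properties.

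(i) $\alpha$ properly extends $\alpha_{s+w}$, and $\sigma$ extends $\sigma_{s+w}$. All columns in $C_s\cup\{g\}$ are active at every new step.

(ii) $y$ is open at $(\alpha,\sigma)$, its column is not in $C_s$, and $\mathrm{Hold}(\alpha,y)\subseteq Y_{s+d}$.

(iii) $\Pr(U_s\cap E(\sigma,y))>1-(\ell+1)\delta$.

**Claim 4.** Infinitely many $g\in\overline K$ are not dangerous.

*Proof of the claim.* Being a position is decidable, as are (i) and (ii). The event $U_s$ is a fixed finite union of cylinders, and $\delta$ is rational. So (iii) is an $A$-r.e. condition, and the dangerous columns form an $A$-r.e. set.

We show that this set is disjoint from $K$. Suppose $g\in K$ is dangerous, with witnesses $\alpha,\sigma,y$. By (i), all new steps of $\alpha$ are transient. At $(\alpha,\sigma)$, make the move $(C_s,R_s)$, and let $V$ be its event.

Since $d+m+w\le n$, the arc $Y_{s+d}$ misses $s+1,\dots,s+d$. Hence $|R_s\cap Y_{s+d}|\le b$, and Claim 2 gives
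$$\Pr(V\setminus E(\sigma,y))>\delta.$$
In the resulting script, the only lasting steps at which $C_s$ is active are $s,\dots,s+w$ and the last one. Their sets $X_t$ all lie in $Y_s$. Claim 3 therefore gives
$$\Pr(\overline{U_s\cup V})>\ell\delta.$$
The two displayed events are disjoint from each other and from $U_s\cap E(\sigma,y)$. This contradicts (iii).

Thus the dangerous columns form an $A$-r.e. subset of $\overline K$. If it omitted only finitely many elements of $\overline K$, then $\overline K$ would be $A$-r.e., giving $K\le_TA$. This proves the claim.

Choose $g_s$ to be an unused column from Claim 4. Now consider the position after step $s+d+w$ of the play, and a remote point $y$ in a column of $C_{s+d}$. Conditions (i) and (ii) hold for $g=g_s$, with $\mathrm{Hold}(\alpha_{s+d+w},y)=Y_{s+d}$. So (iii) fails. Since $U_{s+d}\subseteq E(\sigma_{s+d+w},y)$, we obtain
$$\Pr(\overline{U_s}\cup\overline{U_{s+d}})\ge(\ell+1)\delta.\tag{2}$$

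#### The averaging argument

Fix $N>w+d$ and a run of $Q$. Define
$$Z=\{t\in[1,N]\mid\text{the run is outside }V_t\},\qquad G=\{s\mid[s,s+w]\subseteq Z\}.$$
Let $c$ be the number of maximal intervals of $Z$ with more than $w$ elements. Then $G$ is a union of $c$ intervals, and
$$|Z|\ge|G|+cw,\qquad |G\cup(G-d)|\le|G|+cd.$$
Consequently,
$$w\,|G\cup(G-d)|+(d-w)\,|G|\le d\,|G|+cwd\le d\,|Z|.\tag{3}$$

For $1\le s\le N-w$, we have $s\in G$ exactly when the run is outside $U_s$. By (1), (2) and $\Pr(V_t)>q$,
$$\mathbb E|G|\ge(N-w)\ell\delta,\qquad \mathbb E|G\cup(G-d)|\ge(N-w-d)(\ell+1)\delta,\qquad \mathbb E|Z|\le N(1-q).$$
Take expectations in (3), divide by $N$, and let $N\to\infty$. Since $w(\ell+1)+(d-w)\ell=n-m$, this gives
$$\delta(n-m)\le d(1-q).$$
But $\delta>d/n$ and $1-q<(n-m)/n$. This contradiction proves (b). ⋄

The remaining half of the Main Theorem is [11, Theorem 2.3.12]. We include a short proof that also covers r.e. indices.

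**Theorem 2.3.2.** If $p>2/3$, then $CMON_{prob}(p)=CMON$. Likewise, semantic success with probability $p>2/3$ on a class of r.e. languages can be achieved deterministically.

PROOF. Let $\pi_t(y)$ be the probability that the given machine's conjecture after $t$ strings contains $y$. Put $H_0=\emptyset$ and
$$H_t=\{y\mid\pi_t(y)>2/3\}\cup\{y\in H_{t-1}\mid\pi_t(y)>1/3\}.$$
Consider a text for a target $L$. For all large $t$, the conjecture equals $L$ with probability $>2/3$, so $H_t=L$.

Suppose $y\in L\cap H_t$. Then $\pi_s(y)>2/3$ for some $s\le t$. The successful runs holding $y$ at time $s$ have probability $>1/3$, and they never drop it. Hence $y$ belongs to every later $H_{t'}$.

The sets $H_t$ are r.e. uniformly in the data read, which proves the second assertion. For a uniformly decidable hypothesis space they are uniformly decidable. In that case, keep the current hypothesis until it differs from $H_t$ on one of the first $t$ strings in a fixed enumeration of all strings, and then switch to $H_t$. The resulting conjectures are monotonic, and their indices converge correctly. ⋄

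PROOF (of the Main Theorem). For $p>2/3$, apply Theorem 2.3.2. Otherwise choose a rational $r\le2/3$ with $p\le r<q$. Theorem 2.3.1 with $A=\emptyset$ gives $\mathcal L_r\in CMON_{prob}(p)\setminus CMON_{prob}(q)$. ⋄

The learner in Theorem 2.3.1(a) converges syntactically, whereas (b) excludes even semantic success. The same argument therefore proves the following.

**Corollary 2.3.3.** Consider monotonic learning of arbitrary classes of r.e. languages with r.e. indices, and let $0<p<q\le1$.

(a) With semantic convergence, probabilities $p$ and $q$ have the same power if and only if $p>2/3$.

(b) With syntactic convergence, probability $p$ is strictly more powerful than $q$ whenever $p\le2/3$.

## Summary and Conclusions

Together with [11], these results determine all equalities within the six probabilistic hierarchies for conservative and monotonic learning of indexed families.

| | Proper | Class preserving | Class comprising |
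|---|---|---|---|
| Conservative | strict on $(0,1]$ [11] | strict on $(0,1]$ | breakpoints exactly at $1/n$ [11] |
| Monotonic | strict on $(0,1]$ | strict on $(0,1]$ | strict on $(0,2/3]$, then one further class |

Freedom in choosing hypotheses removes the fine structure of conservative learning. For monotonic learning it does so only above 2/3.

Three questions are not settled here. Theorem 2.2.3 corrects the conjectured breakpoints for class preserving strong-monotonic learning, but does not list them all. Corollary 2.3.3(b) says nothing about syntactic convergence for r.e. languages above 2/3. Finally, Theorem 2.3.1 shows that an oracle must compute $K$ to raise the success probability on $\mathcal L_p$, but it does not determine what can be achieved with $K$.

## Bibliography

[1] A. Ambainis, Probabilistic inductive inference: a survey, *Theoret. Comput. Sci.* 264 (2001), 155–167.

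[2] A. Ambainis, Probabilistic and team PFIN-type learning: general properties, *J. Comput. System Sci.* 74 (2008); arXiv:cs/0504001.

[3] D. Angluin, Inductive inference of formal languages from positive data, *Inform. and Control* 45 (1980), 117–135.

[4] R. Freivalds, Finite identification of general recursive functions by probabilistic strategies, in: *Fundamentals of Computation Theory*, Akademie-Verlag, 1979, 138–145.

[5] E. M. Gold, Language identification in the limit, *Inform. and Control* 10 (1967), 447–474.

[6] S. Jain and A. Sharma, Computational limits on team identification of languages, *Inform. and Comput.* 130 (1996), 19–60.

[7] S. Jain and A. Sharma, Generalization and specialization strategies for learning r.e. languages, *Ann. Math. Artif. Intell.* 23 (1998), 1–26.

[8] K. P. Jantke, Monotonic and non-monotonic inductive inference, *New Generation Computing* 8 (1991), 349–360.

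[9] M. Kummer, The strength of noninclusions for teams of finite learners, in: *Proc. COLT 1994*, 268–277.

[10] L. Meyer, Probabilistic language learning under monotonicity constraints, *Theoret. Comput. Sci.* 185 (1997), 81–128.

[11] L. Meyer, *Probabilistic Learning of Indexed Families under Monotonicity Constraints: Hierarchy Results and Complexity Aspects*, dissertation, Universität Freiburg, 2001.

[12] L. Pitt, Probabilistic inductive inference, *J. ACM* 36 (1989), 383–433.

[13] R. Wiehagen, A thesis in inductive inference, in: *Nonmonotonic and Inductive Logic*, LNAI 543, Springer, 1991, 184–207.

[14] T. Zeugmann and S. Lange, A guided tour across the boundaries of learning recursive languages, in: *Algorithmic Learning for Knowledge-Based Systems*, LNAI 961, Springer, 1995, 190–258.
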